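# Calibration of Generalized Posteriors with Few or Unequal Clusters: Finite-Sample Coverage under Symmetric Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-bootstrap calibration of a generalized posterior has been justified for many identically distributed clusters. We show that with any fixed number of unequal clusters its coverage can be arbitrarily close to zero, and we give two replacements built from posterior medians on subsets of clusters. Consider a linear functional in a linear model with an even loss, a flat prior and independent symmetric cluster errors, allowing multiway clustering. Both methods then have finite-sample guarantees that do not depend on the number, sizes or designs of the clusters, or on the number of nuisance parameters. First, the range of 39 suitably chosen medians has coverage at least 95%. Second, if each cluster is deleted with probability $p$, a percentile interval with rescaled levels has coverage at least $1-\alpha-C_\alpha p^{1/4}\log(1/p)$. In regular problems with many i.i.d. clusters, this interval agrees to first order with the usual one. Its guarantee rests on a dimension-free inequality on the discrete cube with the sharp Gaussian exponent. The intervals are bounded only if enough subsets identify the functional, which for small $p$ requires many clusters. For convex losses in fixed dimension with one-way clustering, the guarantees hold asymptotically without symmetry, given a local quadratic expansion and a within-cluster central limit theorem.

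## 1 Introduction

A generalized posterior updates a prior $\pi_0$ through losses $\ell_1,\dots,\ell_n$ instead of a likelihood (Bissiri et al., 2016). Its density is proportional to
$$
\exp\Big\{-\omega\sum_{i=1}^n\ell_i(\theta)\Big\}\pi_0(\theta),
$$
where $\omega>0$ is the learning rate. Syring and Martin (2019) choose $\omega$ so that the bootstrap coverage of a credible interval is nominal. Sugasawa (2026) and Tanaka (2026) make this practical by reweighting draws from one posterior. Tanaka also resamples clusters, and proves first-order validity when the clusters are i.i.d. and their number tends to infinity.

The simulations in that paper show undercoverage with few clusters. Applications often involve few clusters, very unequal sizes, and regressors that are constant within clusters. We show that unequal sizes alone can drive the coverage to zero (Proposition 1).

Frequentist methods for few clusters have restrictions of their own. The cluster-robust $t$ test and the wild bootstrap are valid under homogeneity conditions on the cluster designs (Bester et al., 2011; Canay et al., 2021). Ibragimov and Müller (2010), Canay et al. (2017) and Kuchibhotla et al. (2024) allow heterogeneity, but need disjoint groups of data that each identify the target. For Gaussian least squares, Hansen (2025) obtains a general guarantee for the jackknife with the Cauchy critical value, which is 12.7 at the 95% level.

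We develop two intervals from posterior medians on large, overlapping subsets of clusters. The finite-sample results assume a linear model and functional, an even loss, a flat prior and independent symmetric cluster errors. They need no moments, homogeneity or convexity, and a single cluster may dominate the data.

- The range of $M-1$ medians, on subsets determined by a binary code, has coverage at least $1-2/M$ (Theorem 1). If any four clusters identify the target, ten clusters give a bounded 95% interval. A sign-change test on disjoint groups of four needs twenty-four.
- A percentile interval based on deleting clusters with probability $p$ has worst-case coverage tending to $1-\alpha$ as $p\to0$ (Theorem 2). The worst case is taken over all sample sizes, dimensions, designs, even losses and symmetric error laws. In regular i.i.d. problems the interval has no first-order excess length (Corollary 1).

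For asymptotically linear medians, symmetry need only hold in the limit (Theorem 3). This covers regular convex losses when the large clusters satisfy a central limit theorem (Proposition 2).

The closest earlier result is Hartigan's (1969) typical-value theorem, which gives exact intervals from subsample estimates of a center of symmetry. Hartigan (1970) treats regression with specially chosen subsamples, and Csáji et al. (2015) obtain exact joint regions. These arguments rank the sign-changed versions of the data. With nuisance parameters, subsample estimates need not define a ranking. Our observation is that they still define a tournament. Counting in a tournament is the device behind the jackknife+ (Barber et al., 2021) and Guan's (2024) regression test for exchangeable errors. Balanced half-samples are due to McCarthy (1969), product weights for multiway data to Owen and Eckles (2012), and the use of well-separated sign patterns for power to Koning and Hemerik (2024).

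Theorem 2 needs more than counting. The invariance principle of Mossel et al. (2010) gives Gaussian bounds on the cube when all influences are small, which a dominant cluster violates. Reverse hypercontractivity (Mossel et al., 2006) needs no such condition, but would replace the critical value 1.96 by 2.72. Lemma 1 gives the Gaussian constant without an influence condition. Its proof uses Bobkov's (1997) inequality and the entropy argument of Impagliazzo et al. (2014).

Section 2 gives the setup, Section 3 the procedures and Section 4 the theory. Section 5 concludes. Proofs are in the Supplementary Material.

## 2 Generalized Posterior Calibration with Clusters

Let $[G]=\{1,\dots,G\}$ index the clusters. Observation $i$ belongs to a nonrandom, nonempty set $K_i\subset[G]$. Under one-way clustering $K_i$ is a singleton, and $N_c$ denotes the size of cluster $c$. Under two-way clustering $K_i$ consists of a row and a column, and for dyadic data it consists of two nodes.

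The target is $g^\dagger=g(\theta^\dagger)$ for a scalar functional $g$. Fix $\alpha\in(0,1/2)$, let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $z=\Phi^{-1}(1-\alpha/2)$. Let $C_{\alpha,\omega}$ be the equal-tailed $(1-\alpha)$ credible interval for $g(\theta)$, and $\check g(\omega)$ its posterior median.

For one-way clusters, Tanaka (2026) multiplies the loss of cluster $c$ by a multinomial or Dirichlet weight $W_c\ge0$, where $\sum_cW_c=G$. Let $C^*_{\alpha,\omega}$ be the weighted credible interval, and $\mathbb P^*$ the resampling probability given the data. The calibration criterion is
$$
c^*(\omega)=\mathbb P^*\{\check g(\omega)\in C^*_{\alpha,\omega}\},\tag{1}
$$
and $\omega$ is chosen to bring it to $1-\alpha$.

## 3 Proposed Procedure

### 3.1 Subset posteriors and reweighting

For $S\subset[G]$, let $I(S)=\{i:K_i\subset S\}$ and $n_S=|I(S)|$. At any fixed rate $\omega$, define
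$$
\pi_S(\theta)\propto\exp\Big\{-\omega\sum_{i\in I(S)}\ell_i(\theta)\Big\}\pi_0(\theta).
$$
Fix a nonrandom class $\mathcal S$ of usable subsets, typically those whose design identifies $g$. Let $\check g_S$ be the median of $g(\theta)$ under $\pi_S$. It is *undefined* if $S\notin\mathcal S$ or $\pi_S$ is improper.

Following Tanaka (2026), $\check g_S$ can be approximated by a weighted median of $N$ draws from the original-data posterior at a rate $\omega_{\rm ref}$, with weights
$$
r_S(\theta)\propto\exp\Big[-\sum_{i=1}^n\big(\omega\,\mathbb I\{i\in I(S)\}-\omega_{\rm ref}\big)\ell_i(\theta)\Big].\tag{2}
$$
Our finite-sample results concern exact medians. Proposition 2 covers the approximation.

### 3.2 The half-sample range

Fix a *code*, that is, words $w_1,\dots,w_M\in\{\pm1\}^G$ with $M\ge2$. Let $S_{ab}=\{c:w_{ac}\ne w_{bc}\}$. Draw $a^*$ uniformly from $\{1,\dots,M\}$, independently of the data, and report
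$$
C^{\rm H}=\Big[\min_{b\ne a^*}\check g_{S_{a^*b}},\ \max_{b\ne a^*}\check g_{S_{a^*b}}\Big].
$$
If one of these medians is undefined, set $C^{\rm H}=\mathbb R$. When the words form a group under coordinatewise multiplication, the interval does not depend on $a^*$.

A 95% interval uses $M=40$. If any $k$ clusters give a defined median, a code with minimum distance $k$ gives a bounded interval. The following codes suffice.

| $k$ | $G$ | Code with 40 words |
|---|---|---|
| 1 | 6 | distinct words |
| 2 | 7 | distinct words of even parity |
| 4 | 10 | the code of Best (1980) |
| 10 | 20 | rows of a Hadamard matrix of order 20 and their negatives |
| 20 | 39 | rows of a normalized Hadamard matrix of order 40, without its constant column |

For $G>39$, assign clusters cyclically to the 39 columns of the last code. We call the result the *Hadamard code*.

### 3.3 The deletion percentile interval

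Fix $p\in(0,1/2]$. Under $\mathbb P^*$, form $S$ by deleting each cluster independently with probability $p$. For $u\in(0,1/2)$, let
$$
C_{p,u}=\big\{y:\ \mathbb P^*(\check g_S\le y)>u\ \text{ and }\ \mathbb P^*(\check g_S\ge y)>u\big\},
$$
where an undefined median counts toward both probabilities. For nominal level $1-\alpha$ we use
$$
u_p=\Phi\big(-z\sqrt{(1-p)/p}\big).
$$

The interval is bounded when the probability of an undefined median is at most $u$. Suppose, for example, that any $k$ clusters give a defined median and $\limsup k/G<1-p$. Then the interval is bounded for large $G$, by the law of large numbers. Small $p$ is computationally costly, because plain Monte Carlo needs at least of order $1/u_p$ subsets.

### 3.4 Learning rate selection

To report a credible interval of the original-data posterior, choose a rate, as large as possible, at which $C_{\alpha,\omega}$ contains $C^{\rm H}$ or $C_{p,u}$. If there is none, report the latter interval itself. Every coverage lower bound below carries over to the result.

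## 4 Theoretical Properties

### 4.1 Failure of the cluster-bootstrap criterion

**Proposition 1.** *Fix $G\ge2$. Let $Y_{cj}=\theta^\dagger+U_c+E_{cj}$, with all $U_c$ and $E_{cj}$ independent standard normal. Use the loss $(Y_{cj}-\theta)^2/2$, a flat prior and $g(\theta)=\theta$. Let $\widehat\omega=\sup\{\omega:c^*(\omega)\ge1-\alpha\}$, with multinomial or Dirichlet weights. If $N_1/n\to1$, then*
$$
\mathbb P\{g^\dagger\in C_{\alpha,\widehat\omega}\}\to0.
$$

This does not conflict with the theory in Tanaka (2026), which assumes i.i.d. clusters and $G\to\infty$.

### 4.2 Finite-sample coverage

**Assumption 1 (Symmetric errors).**

1. $Y_i=X_i^\top\theta^\dagger+\varepsilon_i$ with nonrandom $X_i\in\mathbb R^d$, and $g(\theta)=v^\top\theta$ with $v\neq0$.
2. $\ell_i(\theta)=\rho_i(Y_i-X_i^\top\theta)$, where $\rho_i:\mathbb R\to\mathbb R$ is measurable and even.
3. The prior for $\pi_S$ is flat on $\operatorname{span}\{X_i:i\in I(S)\}$, and this span contains $v$ for $S\in\mathcal S$.
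4. $\varepsilon_i=\sum_{c\in K_i}e_{ic}$, where the vectors $e_c=(e_{ic})_{i:\,c\in K_i}$ are independent and each $e_c$ has the same law as $-e_c$.

Dependence within $e_c$ is arbitrary, and the laws may differ across clusters. Independent symmetric idiosyncratic errors can be absorbed into the $e_c$. Random designs are covered by conditioning. Restricting the prior to the span permits cluster fixed effects. The model of Proposition 1 satisfies the assumption.

**Theorem 1 (Half-sample range).** *Under Assumption 1, for every code with $M$ words and every $\omega>0$,*
$$
\mathbb P\{g^\dagger\notin C^{\rm H}\}\le 2/M .
$$

**Theorem 2 (Deletion percentile interval).** *Under Assumption 1, the following hold for every $p\in(0,1/2]$ and $\omega>0$.*

*(a) For every $u\in(0,1/2)$, $\ \mathbb P\{g^\dagger\notin C_{p,u}\}\le2(2u)^{p/(1-p)}$.*

*(b) There is a constant $C_\alpha$, depending only on $\alpha$, such that*
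$$
\mathbb P\{g^\dagger\notin C_{p,u_p}\}\le\alpha+C_\alpha\,p^{1/4}\log(1/p).
$$

Taking $p=1/2$ and $u=\alpha/4$ in (a) gives a nonrandomized interval with coverage at least $1-\alpha$.

Part (b) follows from an inequality on the cube. Let $\mu$ be the uniform law on $\{\pm1\}^G$. Draw $x\sim\mu$, and form $x'$ by changing each sign of $x$ independently with probability $p$. Put $Q_p(\mathcal A,\mathcal B)=\mathbb P(x\in\mathcal A,\ x'\in\mathcal B)$.

**Lemma 1 (Gaussian exponent on the cube).** *For each $R>0$ there are $C,p_0>0$ with the following property. Let $G\ge1$, $0<p\le p_0$ and $z_1,z_2\in[0,R]$. If $\mu(\mathcal A)\ge\Phi(-z_1)$ and $\mu(\mathcal B)\ge\Phi(-z_2)$, then*
$$
Q_p(\mathcal A,\mathcal B)\ge\exp\Big\{-\frac{(z_1+z_2)^2+Cp^{1/4}\log(1/p)}{8p}\Big\}.
$$

The leading term is sharp. For opposite Hamming balls with these limiting measures, the central limit theorem gives $\limsup_{G\to\infty} Q_p\le\exp\{-(z_1+z_2)^2/(8p)\}$.

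### 4.3 Asymmetric data and reweighted draws

We now drop Assumption 1 and let $n\to\infty$. The number of clusters may stay fixed or grow, and the code and $\mathcal S$ may depend on $n$.

**Assumption 2 (Asymptotic symmetry).** For $S\in\mathcal S$ there are constants $s_S>0$ and random variables $\psi_{S,c}$, equal to zero for $c\notin S$. The families $(\psi_{S,c})_{S\in\mathcal S}$ are independent across $c$, and the following hold.

1. Along every sequence $S\in\mathcal S$,
$$
(\check g_S-g^\dagger)/s_S=\sum_c\psi_{S,c}+o_{\mathbb P}(1).
$$
The sum is tight, and none of its limit laws has an atom at zero.
2. For every fixed $B$ and $t\in\mathbb R^B$, and all sequences $S_1,\dots,S_B\in\mathcal S$,
$$
\sum_c\Big|\mathbb E\sin\Big(\sum_{b}t_b\psi_{S_b,c}\Big)\Big|\to0.
$$

**Theorem 3.** *Under Assumption 2, with $M$, $p$, $u$ and $\alpha$ fixed, the bounds in Theorems 1 and 2 hold for the limits superior of the noncoverage probabilities.*

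The second condition does not require the clusters to be of comparable size. Large clusters become symmetric through a central limit theorem, while small ones contribute negligible skewness.

**Proposition 2 (Convex losses).** *Consider one-way clustering with $d$, $\theta^\dagger$, $\pi_0$, $g$ and $\omega$ fixed, and with $\min_{S\in\mathcal S}n_S\to\infty$. Suppose that:*

*(i) The losses are finite and convex on $\mathbb R^d$. The prior density is bounded, and is continuous and positive at $\theta^\dagger$. The functional $g$ is differentiable at $\theta^\dagger$, with gradient $\dot g$.*

*(ii) There are independent mean-zero cluster scores $\zeta_c\in\mathbb R^d$ with $\|\zeta_c\|^2/N_c$ uniformly integrable over $c$ and $n$. Along any sequence of clusters with $N_c\to\infty$, every limit law of $\zeta_c/\sqrt{N_c}$ is normal, possibly singular.*

*(iii) Put $\xi_S=n_S^{-1/2}\sum_{c\in S}\zeta_c$. Along every sequence $S\in\mathcal S$ and for each $h\in\mathbb R^d$,*
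$$
\sum_{i\in I(S)}\{\ell_i(\theta^\dagger+h/\sqrt{n_S})-\ell_i(\theta^\dagger)\}=-h^\top\xi_S+\tfrac12h^\top J_Sh+o_{\mathbb P}(1).\tag{3}
$$
*Here $J_S$ is nonrandom and symmetric, with eigenvalues in a fixed compact subset of $(0,\infty)$, and $\operatorname{Var}(\dot g^\top J_S^{-1}\xi_S)$ is bounded away from zero.*

*Then Assumption 2 holds. Suppose also that $[G]\in\mathcal S$ and that $\min_{S\in\mathcal S}n_S/n$ is bounded away from zero. Then Assumption 2 holds for the reweighted medians based on (2), with $\omega_{\rm ref}$ fixed and any number $N\to\infty$ of independent reference draws.*

No single cluster needs to identify $g$, and the matrices $J_S$ need not be proportional to one another.

### 4.4 Length in regular problems

**Corollary 1.** *Let $G\to\infty$, and let $\mathcal S$ consist of the subsets with $|S|\ge G/3$. Suppose that along every sequence of such subsets*
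$$
\check g_S-g^\dagger=|S|^{-1}\sum_{c\in S}\psi_c+o_{\mathbb P}(G^{-1/2}),
$$
*where $\psi_1,\psi_2,\dots$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.*

*(a) For each fixed $p$, the endpoints of $C_{p,u_p}$ are $\check g_{[G]}\pm z\sigma/\sqrt G+o_{\mathbb P}(G^{-1/2})$.*

*(b) For the Hadamard code, the coverage of $C^{\rm H}$ tends to $0.95$. Its length times $\sqrt G/\sigma$ converges in law to $\sqrt{39/40}$ times the range of 39 independent standard normal variables.*

The interval in (a) is the first-order form of the calibrated equal-tailed interval of Tanaka (2026), with $\sigma^2$ the cluster sandwich variance. The limit in (b) has mean about 4.25, compared with $2z=3.92$, a cost of about 8%.

The Gaussian location model with equal clusters satisfies both Assumption 1 and the hypothesis of the corollary. Hence the worst-case noncoverage of $C_{p,u_p}$ under Assumption 1 lies between $\alpha$ and $\alpha+C_\alpha p^{1/4}\log(1/p)$.

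## 5 Conclusion

The cluster-bootstrap criterion (1) can fail completely when clusters are unequal. In linear models with even losses, flat priors and symmetric cluster errors, posterior medians on overlapping subsets give finite-sample coverage under arbitrary heterogeneity. Deleting a small fraction of clusters brings the guarantee arbitrarily close to the nominal level, with no first-order cost in regular problems.

The two intervals serve different cases. The half-sample range needs only 39 fits and suits few clusters, but it depends on the chosen code and, in general, on a random draw. The deletion interval is nonrandomized, but for small $p$ it needs many clusters and many fits, and we have not made $C_\alpha$ explicit. Our results for importance reweighting are asymptotic and assume fixed dimension. Sharpening the remainder in Theorem 2(b), and comparing the intervals numerically, are left for future work.

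# Supplementary Material

## A Proofs for Section 4

### A.1 Proof of Proposition 1

Let $\bar Y_c$ be the cluster means and $\bar Y$ the overall mean. Put $n_W=\sum_cW_cN_c$ and $\bar Y_W=\sum_cW_cN_c\bar Y_c/n_W$. The weighted posterior is $N(\bar Y_W,1/(\omega n_W))$. Define
$$
\Delta=\sup_W\sqrt{n_W/n}\,|\bar Y_W-\bar Y|.
$$
Then $c^*(\omega)=1$ whenever $\omega\le z^2/(n\Delta^2)$. The calibrated half-width $z/\sqrt{n\widehat\omega}$ is therefore at most $\Delta$.

Let $D=\max_c|\bar Y_c-\bar Y_1|=O_{\mathbb P}(1)$ and $\varrho=1-N_1/n$. Put $m_W=\sum_{c\ge2}W_cN_c$, so that $m_W\le\min(n_W,G\varrho n)$. Then
$$
|\bar Y_W-\bar Y_1|\le Dm_W/n_W\le D\sqrt{m_W/n_W},\qquad|\bar Y-\bar Y_1|\le D\varrho .
$$
Since $n_W\le Gn$, we obtain $\Delta\le2D\sqrt{G\varrho}\to0$ in probability. The center satisfies $\bar Y-\theta^\dagger\rightsquigarrow N(0,1)$, so the coverage tends to zero. ∎

### A.2 Proof of Lemma 1

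Let $x^c$ denote $x$ with coordinate $c$ changed, and let $\mathcal I=\phi\circ\Phi^{-1}$. Bobkov's (1997) inequality states that every $\varphi:\{\pm1\}^G\to[0,1]$ satisfies
$$
\mathcal I(\mathbb E\varphi)\le\mathbb E\sqrt{\mathcal I(\varphi)^2+|D\varphi|^2},\qquad|D\varphi|^2(x)=\tfrac14\sum_c\{\varphi(x)-\varphi(x^c)\}^2,\tag{A.1}
$$
with expectations under $\mu$.

Put $L=\log(1/p)$ and $\eta=p^{1/4}$. Throughout, $p$ is small in terms of $R$, and implied constants depend only on $R$. Define
$$
m(x)=\mathbb P(x'\in\mathcal B\mid x)>0,\qquad h=-\log m,\qquad f=\sqrt{\eta^2+8ph}.
$$
We show that $f$ acts as a distance to $\mathcal B$ whose squared gradient is, on average, at most about one.

**Step 1: an edge inequality.** Let $q_c(x)$ be the probability that coordinate $c$ is changed, given $x$ and $x'\in\mathcal B$. Let $k_c(x)$ be the Kullback–Leibler divergence of Bernoulli$(q_c(x))$ from Bernoulli$(p)$. The joint law of the changes given $x'\in\mathcal B$ has divergence $h(x)$ from their unconditional law. Divergence from a product measure is at least the sum of the marginal divergences, so
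$$
\sum_ck_c(x)\le h(x).\tag{A.2}
$$

Fix $c$ and $y=x^c$. Starting from $x$, let $m_+$ and $m_-$ be the probabilities of $x'\in\mathcal B$ given $x'_c=x_c$ and $x'_c=-x_c$, respectively. Then
$$
m(x)=(1-p)m_++pm_-,\qquad m(y)=pm_++(1-p)m_-.
$$
Interchanging $x$ and $y$ if necessary, assume $m_+\ge m_-$. Then $m_+\ge m(x)\ge m(y)\ge m_-$, and $t=h(y)-h(x)$ lies in $[0,L]$. Moreover,
$$
q_c(y)=pm_+/m(y)\ge pe^{t},\qquad q_c(x)=pm_-/m(x)\le pe^{-t}.
$$

Let $\chi(r)=r\log r-r+1\ge0$, which decreases on $[0,1]$ and increases on $[1,\infty)$. The Bernoulli divergence equals $p\chi(q/p)+(1-p)\chi\{(1-q)/(1-p)\}$, and so is at least $p\chi(q/p)$. Also,
$$
\chi(e^t)+\chi(e^{-t})=2t\sinh t-2\cosh t+2\ge t^2,
$$
because this function vanishes at zero and has derivative $2t\cosh t$. Thus on every edge
$$
p\{h(x)-h(y)\}^2\le k_c(x)+k_c(y).
$$
In terms of $f$, we have shown that
$$
|f(x)^2-f(y)^2|\le8pL,\qquad\frac{\{f(x)-f(y)\}^2}4\le\frac{16p\{k_c(x)+k_c(y)\}}{\{f(x)+f(y)\}^2}.\tag{A.3}
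$$

**Step 2: a differential inequality.** For $s\in[0,2R+1]$, set
$$
\varphi(x)=\Phi\Big(\frac{s-f(x)}\eta\Big),\qquad\nu(x)=\phi\Big(\frac{s-f(x)}\eta\Big),\qquad H(s)=\mathbb E\varphi .
$$
Then $\mathcal I(\varphi)=\nu$ and $H'(s)=\mathbb E\nu/\eta$. Put $\delta=8(R+1)pL/\eta^3=O(\eta L)$.

Since $f\ge\eta$, (A.3) gives $|f(x)-f(y)|\le4pL/\eta$ and $f(y)\ge e^{-\delta}f(x)$ on every edge. For $r$ between $f(x)$ and $f(y)$,
$$
\frac{|(s-r)^2-(s-f(x))^2|}{2\eta^2}\le\frac{8pL+8spL/\eta}{2\eta^2}\le\delta,
$$
and the same holds with $y$ in place of $x$. By the mean value theorem,
$$
|\varphi(x)-\varphi(y)|\le e^\delta\eta^{-1}\min\{\nu(x),\nu(y)\}\,|f(x)-f(y)|.
$$

We now use, in turn, (A.3), the invariance of $\mu$ under $x\mapsto x^c$, and (A.2):
$$
\begin{aligned}
\mathbb E\frac{|D\varphi|^2}{\nu}
&\le\frac{16pe^{2\delta}}{\eta^2}\sum_c\mathbb E\,\frac{\min\{\nu(x),\nu(x^c)\}\,\{k_c(x)+k_c(x^c)\}}{\{f(x)+f(x^c)\}^2}\\
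&\le\frac{32pe^{2\delta}}{\eta^2}\sum_c\mathbb E\,\frac{\nu(x)k_c(x)}{\{f(x)+f(x^c)\}^2}
\le\frac{e^{4\delta}}{\eta^2}\,\mathbb E\Big[\nu\,\frac{8ph}{f^2}\Big]\le\frac{e^{4\delta}}{\eta^2}\,\mathbb E\nu .
\end{aligned}
$$
By (A.1) and the Cauchy–Schwarz inequality,
$$
\mathcal I(H)\le(\mathbb E\nu)^{1/2}\Big(\mathbb E\nu+\mathbb E\frac{|D\varphi|^2}\nu\Big)^{1/2}\le\lambda H',\qquad\lambda=\sqrt{\eta^2+e^{4\delta}}=1+O(\eta L).
$$
Hence
$$
(\Phi^{-1}\circ H)'(s)\ge1/\lambda\qquad\text{for }s\in[0,2R+1].\tag{A.4}
$$

**Step 3: integration from $\mathcal B$ to $\mathcal A$.** The transition operator from $x$ to $x'$ is self-adjoint, fixes constants, and has eigenvalues $(1-2p)^j\ge0$. Therefore $Q_p(\mathcal E,\mathcal E)\ge\mu(\mathcal E)^2$ for every set $\mathcal E$. For $\mathcal E=\{x\in\mathcal B:m(x)<p\}$ we also have $Q_p(\mathcal E,\mathcal E)\le p\mu(\mathcal E)$, so $\mu(\mathcal E)\le p$. On $\mathcal B\setminus\mathcal E$ we have $f^2\le\eta^2+8pL\le4\eta^2$.

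Put $\tau=\eta\sqrt{2L}$, so that $\Phi(-\tau/\eta)\le p$, and define
$$
s_1=2\eta+\tau,\qquad s_2=s_1+\lambda(z_1+z_2+\eta)\le2R+1.
$$
Then $H(s_1)\ge\Phi(-z_2)-2p$, so $\Phi^{-1}(H(s_1))\ge-z_2-O(p)$. Integrating (A.4) gives $\Phi^{-1}(H(s_2))\ge z_1+\eta/2$, and hence $1-H(s_2)\le\Phi(-z_1)-2p$. It follows that
$$
\mu\{f>s_2+\tau\}\le1-H(s_2)+p\le\mu(\mathcal A)-p.
$$
Thus $f\le s_2+\tau$ on a subset of $\mathcal A$ of measure at least $p$. Since $m\ge\exp\{-f^2/(8p)\}$,
$$
Q_p(\mathcal A,\mathcal B)\ge\exp\Big\{-\frac{(s_2+\tau)^2+8pL}{8p}\Big\}.
$$
Finally, $s_2+\tau=z_1+z_2+O(\eta L)$, which proves the lemma. ∎

### A.3 Bounds for odd families

Let $x^S$ denote $x$ with the signs in $S$ changed. Call functions $t_S:\{\pm1\}^G\to\mathbb R$, indexed by $S\subset[G]$, an *odd family* if $t_S(x^S)=-t_S(x)$ for all $x$ and $S$.

**Lemma A.1.** *Let $(t_S)$ be an odd family, and let $x\sim\mu$ be independent of $a^*$. Put $V(x)=\mathbb P^*\{t_S(x)\le0\}$, with $S$ drawn as in Section 3.3. Then:*

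*(i) $\mathbb P\{t_{S_{a^*b}}(x)>0\text{ for all }b\ne a^*\}\le1/M$;*

*(ii) $\mu\{V\le u\}\le(2u)^{p/(1-p)}$;*

*(iii) $\mu\{V\le2u_p\}\le\alpha/2+\tfrac12C_\alpha p^{1/4}\log(1/p)$.*

*Proof.* (i) The coordinatewise products $w_ax$ and $w_bx$ differ exactly on $S_{ab}$, so
$$
t_{S_{ab}}(w_bx)=-t_{S_{ab}}(w_ax).
$$
For each $x$, therefore, at most one index $a$ has $t_{S_{ab}}(w_ax)>0$ for all $b\ne a$. Each $w_ax$ has law $\mu$. Taking expectations and averaging over $a$ proves (i).

For the other parts, let $\mathcal A=\{V\le u\}$. The point $x'=-x^S$ differs from $x$ exactly on the deleted clusters, so
$$
Q_p(\mathcal A,-\mathcal A)=\mathbb P(x\in\mathcal A,\ x^S\in\mathcal A).
$$
At least one of $t_S(x)$ and $t_S(x^S)$ is nonpositive, and $(x^S,S)$ has the same law as $(x,S)$. Hence
$$
Q_p(\mathcal A,-\mathcal A)\le2\,\mathbb P\{x\in\mathcal A,\ t_S(x)\le0\}\le2u\,\mu(\mathcal A).\tag{A.5}
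$$

(ii) By the reverse hypercontractive inequality of Mossel et al. (2006), any two sets of equal measure $\beta$ satisfy $Q_p\ge\beta^{1/p}$. Combining this with (A.5) gives (ii).

(iii) Take $u=2u_p\le\exp\{-z^2(1-p)/(2p)\}$. We may assume $\mu(\mathcal A)>\alpha/2$. Write $\min\{\mu(\mathcal A),1/2\}=\Phi(-z_1)$, where $0\le z_1<z$. For small $p$, Lemma 1 with $R=z$ and (A.5) give
$$
\frac{4z_1^2+Cp^{1/4}\log(1/p)}{8p}\ge\frac{z^2(1-p)}{2p}-\log2 .
$$
Thus $z^2-z_1^2\le C'p^{1/4}\log(1/p)$, where $C'$ depends only on $\alpha$. For small $p$ this forces $z_1>0$. Then
$$
\mu(\mathcal A)=\Phi(-z_1)\le\alpha/2+(z-z_1)\le\alpha/2+(z^2-z_1^2)/z .
$$
Enlarging $C_\alpha$ covers the remaining values of $p$. ∎

### A.4 Proof of Theorems 1 and 2

Let $T_S=\check g_S-g^\dagger$ when the median is defined, and $T_S=0$ otherwise. Let $h$ be the difference between $\theta$ and the orthogonal projection of $\theta^\dagger$ onto $\operatorname{span}\{X_i:i\in I(S)\}$. For $S\in\mathcal S$ we have $g(\theta)-g^\dagger=v^\top h$. On this span, $h$ has posterior density proportional to
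$$
\exp\Big\{-\omega\sum_{i\in I(S)}\rho_i(\varepsilon_i-X_i^\top h)\Big\}.
$$
This density is positive, so the median of $v^\top h$ is unique when the posterior is proper.

Changing the sign of $e_c$ for all $c\in S$ changes the sign of $\varepsilon_i$ for every $i\in I(S)$, because $K_i\subset S$. Since $\rho_i$ is even, this reflects the density through the origin. It therefore preserves propriety and changes $T_S$ to $-T_S$.

Draw $x\sim\mu$ independently of the errors. Let $t_S(x)$ be $T_S$ computed with errors $(x_ce_c)_c$, which have the same law as $(e_c)_c$. Given $(e_c)_c$, the functions $t_S$ form an odd family.

The interval $C^{\rm H}$ misses $g^\dagger$ only if all the $T_{S_{a^*b}}$ are positive or all are negative. The interval $C_{p,u}$ misses it only if $\mathbb P^*(T_S\le0)\le u$ or $\mathbb P^*(T_S\ge0)\le u$. Applying Lemma A.1 conditionally to $(t_S)$ and to $(-t_S)$ proves both theorems. ∎

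### A.5 Proof of Theorem 3

Define $T_S$ as above. With $x\sim\mu$ independent of everything else, put $t_S(x)=\sum_{c\in S}x_c\psi_{S,c}$ for $S\in\mathcal S$, and $t_S=0$ otherwise. Given the $\psi_{S,c}$, this is an odd family. We claim that, for each fixed $B$,
$$
\max_{S_1,\dots,S_B}\Big|\mathbb P\big(\min_bT_{S_b}>0\big)-\mathbb P\big(\min_bt_{S_b}(x)>0\big)\Big|\to0.\tag{A.6}
$$

Both probabilities vanish if some $S_b\notin\mathcal S$. Otherwise, take any sequence of tuples in $\mathcal S$, and let $\gamma_c$ be the characteristic function of $(\psi_{S_b,c})_b$. The vectors $(\sum_c\psi_{S_b,c})_b$ and $(t_{S_b}(x))_b$ have characteristic functions $\prod_c\gamma_c$ and $\prod_c\operatorname{Re}\gamma_c$. These differ by at most $\sum_c|\operatorname{Im}\gamma_c|$, which tends to zero pointwise. The two vectors therefore have the same subsequential limits. No limit charges the boundary of the positive orthant, and (A.6) follows.

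Together with Lemma A.1(i), this gives the one-sided bound for $C^{\rm H}$.

Averaging (A.6) over independent subsets shows that, for each $B$, the $B$th moments of $\mathbb P^*(T_S>0)$ and $\mathbb P^*(t_S(x)>0)$ differ by $o(1)$. By the Weierstrass theorem, the same holds for expectations of continuous functions of these variables. Hence, for every $u'>u$,
$$
\limsup\mathbb P\{\mathbb P^*(T_S\le0)\le u\}\le\limsup\mathbb P\{V(x)\le u'\}.
$$
Apply Lemma A.1(ii) and let $u'\downarrow u$, or apply Lemma A.1(iii) with $u=u_p$ and $u'=2u_p$. The other tail is treated in the same way. ∎

### A.6 Proof of Proposition 2

**Expansion of the median.** Let $\Lambda(h)$ be the left side of (3), and pass to a subsequence along which $J_S$ converges. The convex function $\Lambda(h)+h^\top\xi_S$ converges pointwise in probability to a nonrandom limit. By the convexity lemma (Pollard, 1991), the convergence is uniform in probability on compact sets.

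Since $\xi_S=O_{\mathbb P}(1)$, for large $K$ we have $\Lambda\ge K$ on the sphere $\|h\|=K$, with limiting probability as close to one as we wish. Convexity and $\Lambda(0)=0$ then give $\Lambda(h)\ge\|h\|$ outside the sphere. With the conditions on the prior, it follows that the posterior of $\sqrt{n_S}(\theta-\theta^\dagger)$ is within $o_{\mathbb P}(1)$ in total variation of
$$
N\big(J_S^{-1}\xi_S,\ (\omega J_S)^{-1}\big).\tag{A.7}
$$
Condition (iii) implies $\dot g\ne0$. The delta method therefore gives
$$
\sqrt{n_S}(\check g_S-g^\dagger)=\dot g^\top J_S^{-1}\xi_S+o_{\mathbb P}(1).
$$
We take $s_S=n_S^{-1/2}$ and $\psi_{S,c}=n_S^{-1/2}\dot g^\top J_S^{-1}\zeta_c$ for $c\in S$.

**Asymptotic symmetry.** Fix $t$ and sequences $S_1,\dots,S_B$. Put
$$
Z_c=\sum_bt_b\psi_{S_b,c},\qquad v_c=\sum_{b:\,c\in S_b}N_c/n_{S_b}.
$$
Then $\sum_cv_c=B$. Each $Z_c$ is a linear form in $\zeta_c/\sqrt{N_c}$ whose coefficient vector has norm $O(\sqrt{v_c})$. We claim that
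$$
\sum_c\big|\mathbb Ee^{iZ_c}-e^{-\mathbb EZ_c^2/2}\big|\to0.\tag{A.8}
$$

By Taylor's theorem, the $c$th term is at most $\mathbb E\min(Z_c^2,|Z_c|^3)+(\mathbb EZ_c^2)^2$. Uniform integrability shows that the total over clusters with $v_c\le\epsilon$ tends to zero as $\epsilon\to0$, uniformly in $n$. There are at most $B/\epsilon$ other clusters. Their sizes tend to infinity, so their terms tend to zero by (ii). This proves (A.8).

Taking imaginary parts in (A.8) gives the second condition of Assumption 2. Taking $B=1$ shows that every limit law of $\sum_c\psi_{S,c}$ is normal, with positive variance by (iii). This completes the first condition.

**Reweighting.** Under the additional hypotheses, the reference posterior also has a Gaussian approximation of the form (A.7). In the coordinates $\sqrt{n_S}(\theta-\theta^\dagger)$, both approximations have tight means, and covariance eigenvalues bounded away from zero and infinity.

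Let $r$ be the normalized density ratio of $\pi_S$ to the reference. The set $\{r>K\}$ has reference probability at most $1/K$. Comparing the two Gaussian approximations shows that $\pi_S(r>K)\to0$ in probability as $n\to\infty$ and then $K\to\infty$. For any set $A$ determined by the data, truncation at $K$ gives
$$
\mathbb E\bigg[\Big|\frac1N\sum_{j=1}^Nr(\theta^{(j)})\,\mathbb I\{\theta^{(j)}\in A\}-\pi_S(A)\Big|\ \bigg|\ \text{data}\bigg]\le\sqrt{K/N}+2\pi_S(r>K).
$$
Apply this to $A=\mathbb R^d$ and, for each $\epsilon>0$, to
$$
A=\big\{\theta:\sqrt{n_S}\,(g(\theta)-g^\dagger)\le\dot g^\top J_S^{-1}\xi_S\pm\epsilon\big\}.
$$
By (A.7), the posterior probabilities of these two sets are asymptotically bounded away from $1/2$, on opposite sides. The reweighted median therefore has the same expansion as $\check g_S$. ∎

### A.7 Proof of Corollary 1

(a) The expansion holds along every sequence of subsets, so it also holds for the random subset $S$. Let $\bar\psi$ be the mean of $\psi_1,\dots,\psi_G$. Then
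$$
\sqrt G(\check g_S-\check g_{[G]})=\frac{\sqrt G}{|S|}\sum_c\big(\mathbb I\{c\in S\}-(1-p)\big)(\psi_c-\bar\psi)+o_{\mathbb P}(1).
$$
We have $|S|/G\to1-p$ and $\max_c|\psi_c|=o_{\mathbb P}(\sqrt G)$. By the Lindeberg theorem, the conditional law converges in probability to $N(0,\sigma^2p/(1-p))$. Its quantiles at $u_p$ and $1-u_p$ are $\mp z\sigma$.

(b) Fix $a^*=a$, and index coordinates by the 39 columns. The sums of $\psi_c/\sqrt G$ over the clusters in each column converge to independent $N(0,\sigma^2/39)$ variables $Z_1,\dots,Z_{39}$. Let $Z_0$ be one more independent copy, and put
$$
\Gamma_b=Z_0+\sum_{j=1}^{39}w_{aj}w_{bj}Z_j .
$$
By orthogonality of the Hadamard rows, $\Gamma_1,\dots,\Gamma_{40}$ are independent $N(0,40\sigma^2/39)$. Since $|S_{ab}|/G\to20/39$, jointly in $b\ne a$,
$$
\sqrt G(\check g_{S_{ab}}-g^\dagger)\rightsquigarrow\tfrac{39}{40}(\Gamma_a-\Gamma_b).
$$
The limiting interval misses zero exactly when $\Gamma_a$ is the largest or smallest of the forty variables, which has probability $2/40$. Its length is $39/40$ times the range of the other 39, as claimed. ∎
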